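\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bal}{\operatorname{Bal}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\absconv}{absconv}

\title{Differentially Private Sequential Covariate Balancing\\
with Applications to Dynamic Treatment Regimes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When covariate balancing weights are computed from the data, one record can move the weights of all the others. For a dynamic treatment regime this happens in every period, because each set of weights is the target for the next. We show that under overlap this amplification need not compound. For any fixed number of periods, any bounded classes of outcome models, and unknown propensity scores restricted only by overlap, we construct an $\varepsilon$-differentially private estimator of the value of a regime with error of order $\mathfrak R_n+n^{-1/2}+n^{\kappa}/(n\varepsilon)$. Here $\mathfrak R_n$ is the Rademacher complexity of the outcome models and $\kappa>0$ is arbitrarily small. Up to $n^\kappa$, privacy costs what it costs for one bounded mean. A corresponding regret bound holds for learning a regime. For Donsker outcome models, the estimator attains the semiparametric efficiency bound whenever $\varepsilon\gg n^{-1/2+\kappa}$, and the exponent $1/2$ is optimal. The main tool is a balancing map whose stability survives composition. We also show that overlap cannot be replaced by the existence of bounded, exactly balancing weights. That condition suffices for private estimation at a polynomial rate with one period. With two periods, the non-private error is $O(n^{-1/2})$ while every private estimator can be forced to have error at least of order $n^{-\varepsilon}/\log^2 n$. Our procedure is not computationally efficient.
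\end{abstract}

\section{Introduction}

\subsection{Differential Privacy and Sequential Reweighting}

A common way to learn a treatment rule from observational data is to compute weights that balance the covariates and then optimize a weighted empirical objective. Lee and Chen \cite{LC} call this \emph{two-stage empirical risk minimization} (2ERM) and study it under differential privacy (DP). They propose to keep the weights internal and to privatize only the final answer. The noise this requires depends on how far the weights move when a record is replaced.

For estimated propensity weights and entropy balancing weights, they bound this movement by $O(1)$ in $\ell_2$ and hence by $O(\sqrt n)$ in $\ell_1$. The resulting perturbation of the averaged objective has order $1/(\sqrt n\,\varepsilon)$, whereas known bounded weights would require $1/(n\varepsilon)$. For kernel balancing, they obtain the same stability with a ridge penalty of the same order as the balance criterion. Among their proposed extensions is the \emph{dynamic treatment regime} (DTR), in which a treatment is chosen in each of $T$ periods.

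\subsection{Differentially Private Multi-Stage Balancing}

To evaluate a DTR by balancing, one reweights the patients who followed the regime through period $t$ so that they resemble the weighted patients who followed it through period $t-1$. Replacing a record changes one entry of the first target, but it may change every entry of the second. A bound on the effect of one record therefore cannot be iterated.

We ask whether the cost of privacy must grow polynomially in $n$ as the balanced class becomes richer or as periods are added. Under overlap, it need not. We construct weights that are accurately balanced and nearly Lipschitz, in $\ell_2$, as a function of their target. We then show that $\ell_2$ stability is enough for privacy, which avoids the factor $\sqrt n$ lost in passing to $\ell_1$.

\subsection{Contributions}

\begin{enumerate}[label=(\roman*)]
\item \textbf{Stable balancing weights for every function class (Theorem~\ref{thm:stable}).} For each integer $m$, we give a balancing map that is $O(n^{1/m})$-Lipschitz in its target and moves by $O(n^{1/m}\sqrt k)$ in $\ell_2$ when $k$ records are deleted. These bounds hold on every dataset.

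\item \textbf{An additive privacy cost for any number of periods (Theorems~\ref{thm:main} and~\ref{thm:eff}).} The privacy term is $n^\kappa/(n\varepsilon)$ for evaluating one regime, and it is multiplied by $\log|\Theta|$ for choosing from a class $\Theta$. It does not involve the outcome models. For Donsker models, the private estimator is asymptotically efficient with no model for the propensity scores.

\item \textbf{A separation between one period and two (Theorem~\ref{thm:sep}).} Without overlap, one period of exact balancing with bounded weights can always be privatized at a polynomial rate. For two periods this is false.
\end{enumerate}

\section{Background and Related Work}

\subsection{Differential Privacy}

\begin{definition}
A mechanism $\mathcal M$ is $\varepsilon$-DP if $\P(\mathcal M(\D)\in E)\le e^\varepsilon\P(\mathcal M(\D')\in E)$ for every event $E$ and all size-$n$ datasets $\D,\D'$ that differ in one record. The \emph{sensitivity} of a statistic is its largest change over such pairs.
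\end{definition}

A record is a patient's entire trajectory. We use three standard facts \cite{DR}. Adding Laplace noise of scale $\Delta/\varepsilon$ to a statistic of sensitivity $\Delta$ is $\varepsilon$-DP. If scores $s_\theta$ have sensitivity $\Delta$, drawing $\theta\in\Theta$ with probability proportional to $\exp(\varepsilon s_\theta/2\Delta)$ is $\varepsilon$-DP, and the expected score is within $2\Delta\log|\Theta|/\varepsilon$ of the maximum. Privacy budgets add under adaptive composition.

\subsection{Covariate Balancing Weights and DTRs}

Balancing over a function class is studied in \cite{Kallus,HW}. In particular, Hirshberg and Wager \cite{HW} obtain non-private efficiency in one period without modeling the propensity score. Balancing for time-varying treatments is developed in \cite{KS,VB}. We use the period-by-period scheme and the martingale error decomposition of Viviano and Bradic \cite{VB}, with different weights.

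\subsection{Related Work on Differentially Private Causal Inference}

The closest work is \cite{LC}. Private outcome-weighted learning is studied in \cite{Giddens,Spicker}. The estimators of \cite{OA,SWG} privatize a propensity model. Those of \cite{GR,LEBJ} keep the nuisance estimates internal, but fit them on disjoint parts of the sample. Qiao and Wang \cite{QW} obtain lower-order privacy terms in offline reinforcement learning for tabular and linear Markov decision processes. We assume neither Markov dynamics nor any model for the transitions beyond the outcome regressions of the regimes under study.

Several of our tools are known. Lemma~\ref{lem:ext}, which turns stability under deletions into global sensitivity, is a version of the monotonization technique of Linder, Raskhodnikova, Smith and Steinke \cite{LRSS}, which builds on \cite{FDY}. Lemma~\ref{lem:repair} uses the classical truncation and rearrangement arguments for the pair $(L_1,L_\infty)$ \cite{BS}. Our iteration is a proximal point method \cite{Rock}. Enlarging a class of tests by nonlinear operations is in the spirit of multicalibration \cite{HKRR}.

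\subsection{Limitations of Generic Approaches}

Subsample-and-aggregate \cite{NRS} runs an estimator on blocks of about $n\varepsilon$ records and inherits its bias at that sample size. For a general bounded kernel, the resulting guarantee has order $(n\varepsilon)^{-1/2}$.

The usual strong convexity argument also falls short. Suppose the weights minimize their mean square plus $1/b$ times their average imbalance, so that they reach imbalance of order $b$. Comparing objective values shows that a change of mean size $\delta$ in the target moves them by $O(\sqrt{\delta/b})$ in root mean square. With $b=n^{-1/2}$ and $\delta=1/n$, this bound is $n^{-1/4}$ after one period and is vacuous after two.

\section{Statement of Results}

\subsection{Notations}

Let $[n]=\{1,\dots,n\}$ with $n\ge2$. For $U\subseteq[n]$, $\R^U$ denotes the vectors in $\R^n$ that vanish outside $U$, and $r_U$ denotes $r$ with its other coordinates set to zero. The Euclidean norm is $\|\cdot\|$. For a function, $\|g\|_\infty$ is the supremum over its whole domain. When sample points $x_i$ are understood, $\ip rg=\sum_i r_ig(x_i)$. We write $\absconv$ for the absolutely convex hull and $\sigma_i$ for independent random signs.

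\subsection{Problem Formulation}

The dataset consists of $n$ independent copies of $(X_1,A_1,\dots,X_T,A_T,Y)$. The covariates $X_t$ lie in standard Borel spaces, the treatments $A_t$ lie in finite sets, and $|Y|\le1$. The history at period $t$ is $H_t=(X_1,A_1,\dots,A_{t-1},X_t)$. A regime $\theta=(\theta_1,\dots,\theta_T)$ recommends the treatment $\theta_t(H_t)$. Put
\[
I_t=\prod_{s\le t}\mathbf 1\{A_s=\theta_s(H_s)\},\qquad I_0=1,\qquad
\pi_t(H_t)=\P(A_t=\theta_t(H_t)\mid H_t).
\]
Starting from $Q_{T+1}=Y$, define
\[
Q_t(H_t)=\E[\,Q_{t+1}\mid H_t,\ A_t=\theta_t(H_t)\,],\qquad V(\theta)=\E\,Q_1(H_1).
\]
We suppress the dependence of $I_t$, $\pi_t$ and $Q_t$ on $\theta$. Under consistency and sequential ignorability, $V(\theta)$ is the mean outcome if everyone followed $\theta$ \cite{Robins}.

Fix a finite class $\Theta$ of regimes and put $\ell=1+\log|\Theta|$. Let $\F_t$ be a known countable class of measurable functions of $H_t$ with values in $[-1,1]$. We assume the following for all $t$ and all $\theta\in\Theta$.
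\begin{description}
\item[(A1) Overlap.] $\pi_t\ge\eta$ for a known $\eta>0$.
\item[(A2) Outcome model.] $Q_t$ is a pointwise limit of members of $\F_t$.
\end{description}
Countability only serves to make suprema measurable. For example, (A2) covers the unit ball of any separable reproducing kernel Hilbert space whose kernel is bounded by one. The complexity of the outcome models is
\[
\mathfrak R_n=\max_{t\le T}\ \E\sup_{f\in\F_t}\Big|\frac1n\sum_{i=1}^n\sigma_if(H_{t,i})\Big|.
\]

\subsection{Proposed Method}

Fix $\kappa\in(0,1/3]$ and set
\[
m=\lceil 3T/\kappa\rceil,\qquad M=2/\eta,\qquad R=1+(11M)^m .
\]
We test balance against networks of depth at most $m$ whose inputs are the outcome models. Let $\iota_t$ be a fixed Borel injection of the space of histories into $[0,1]$, and define
\begin{equation}\label{eq:G}
\G_t^0=\absconv(\F_t\cup\{1,\iota_t\}),\qquad
\G_t^{l+1}=\absconv\big(\G_t^l\cup\{|g|:g\in\G_t^l\}\big).
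\end{equation}
The balance tolerance is chosen from the data through
\begin{equation}\label{eq:Gamma}
\Gamma_t=\max_{\theta\in\Theta}\sup_{g\in\G_t^m}\sum_{i}(I_{t-1,i}-MI_{t,i})|g(H_{t,i})|
+M\,\E_\sigma\sup_{\substack{g\in\G_t^m\\ \|g\|_\infty\le n^{-1/4}}}\sum_i\sigma_ig(H_{t,i}).
\end{equation}
Both terms are nonnegative. The first measures how far the sample is from overlap, as seen by the test functions. The second term and the function $\iota_t$ are needed only for efficiency.

Section~\ref{sec:stable} defines a map $\Bal_S$ that ignores the records in $S\subseteq[n]$. It transfers a weight vector from a set $U$ to a subset $U_1$ while approximately preserving the weighted sum of every outcome model. Write $\Bal_{t,S}$ for this map with class $\F_t$, points $H_{t,i}$, tolerance $B_t$, $U=\{i:I_{t-1,i}=1\}$ and $U_1=\{i:I_{t,i}=1\}$.

\begin{algo}[Private Sequential Balancing]\label{alg}\leavevmode
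\begin{enumerate}
\item With independent standard Laplace variables $Z_1,\dots,Z_T$, set
\[
B_t=(\Gamma_t+6MT\,Z_t/\varepsilon)_++n^{1/3}+n^\kappa/\varepsilon .
\]
\item For each $\theta\in\Theta$ and $S\subseteq[n]$, set $w_0(S)=\mathbf 1_{[n]\setminus S}$ and
\[
w_t(S)=R^{t-1}\Bal_{t,S}\big(w_{t-1}(S)/R^{t-1}\big),\qquad
\Psi_\theta(S)=\sum_i w_{T,i}(S)Y_i .
\]
\item Compute the scores
\[
\widehat V(\theta)=\frac1n\min_{S\subseteq[n]}\ \max_{S\subseteq S'\subseteq[n]}\big\{\Psi_\theta(S')-n^\kappa|S'|+2n^\kappa|S|\big\}.
\]
\item If $\Theta=\{\theta\}$, release $V^{\rm priv}$, equal to $\widehat V(\theta)$ plus Laplace noise of scale $4n^{\kappa-1}/\varepsilon$. Otherwise release $\theta^{\rm priv}$, drawn with probability proportional to $\exp\{\varepsilon n^{1-\kappa}\widehat V(\theta)/8\}$.
\end{enumerate}
\end{algo}

\subsection{General Results}

The results of this subsection are proved in Appendix~\ref{app:main}.

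\begin{theorem}[Privacy and Utility]\label{thm:main}
Let $0<\varepsilon\le1$. Algorithm~\ref{alg} is $\varepsilon$-DP, with no assumption on the law of the data. Under (A1) and (A2), there is a constant $C$, depending only on $(T,\eta,\kappa)$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item For a single regime,
\[
\E|V^{\rm priv}-V(\theta)|\le C\Big(\mathfrak R_n+\frac1{\sqrt n}+\frac{n^\kappa}{n\varepsilon}\Big).
\]
\item For a class of regimes,
\[
\max_{\theta\in\Theta}V(\theta)-\E\,V(\theta^{\rm priv})\le C\Big(\mathfrak R_n+\sqrt{\frac\ell n}+\frac{n^\kappa\ell}{n\varepsilon}\Big).
\]
\end{enumerate}
\end{theorem}

For the unit ball of a kernel bounded by one, $\mathfrak R_n\le n^{-1/2}$, whatever the dimension or the spectrum. For $\ell_1$-bounded combinations of $p$ bounded features, $\mathfrak R_n=O(\sqrt{\log(2p)/n})$. The proof allows $Y$ to be any bounded function of the record and of $\theta$, such as a negative loss. It therefore also applies to weighted empirical risk minimization.

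\begin{remark}[Optimality]\label{rem:opt}
Apart from $n^\kappa$, the last two terms are needed even in a one-period randomized trial. Take $d$ equally likely strata, a fair treatment $A\in\{0,1\}$, and $Y\in\{\pm1\}$ with mean $\gamma s_j(2A-1)$ in stratum $j$. Here $s\in\{\pm1\}^d$ and $\gamma\le1/2$. Let $\Theta$ contain all $2^d$ rules. By Pinsker's inequality and by coupling, flipping $s_j$ changes the output law of an $\varepsilon$-DP mechanism by at most $C\gamma\min\{\sqrt{n/d},\,n\varepsilon/d\}$ in total variation. Assouad's argument (see \cite{ASZ}) gives regret at least of order $\min\{1,\sqrt{d/n}+d/(n\varepsilon)\}$. In this example $\ell\asymp d$ and $\mathfrak R_n\le\sqrt{d/n}$. The case $d=1$ gives the lower bound for (i).
\end{remark}

Let $W_t=I_t/\prod_{s\le t}\pi_s(H_s)$ be the true inverse propensity weights, and put
\[
\varphi=Q_1(H_1)-V(\theta)+\sum_{t=1}^TW_t\,(Q_{t+1}-Q_t).
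\]
This is the efficient influence function of $V(\theta)$ in the nonparametric model \cite{BR}.

\begin{theorem}[Semiparametric Efficiency]\label{thm:eff}
Fix a regime $\theta$ and a law satisfying (A1) and (A2) under which each $\F_t$ is Donsker. If $\varepsilon=\varepsilon_n\le1$ and $\varepsilon_nn^{1/2-\kappa}\to\infty$, then
\[
\sqrt n\,\{V^{\rm priv}-V(\theta)\}=\frac1{\sqrt n}\sum_{i=1}^n\varphi_i+o_\P(1)\ \Longrightarrow\ \mathcal N(0,\E\varphi^2).
\]
\end{theorem}

The propensity scores may be arbitrary measurable functions bounded below. By Remark~\ref{rem:opt}, no private estimator is uniformly root-$n$ consistent when $\varepsilon_n\sqrt n\to0$, so the exponent $1/2$ cannot be improved.

\section{Stability of Covariate Balancing Weights}\label{sec:stable}

This section is deterministic and concerns one period, so we drop the index $t$. Fix sets $U_1\subseteq U\subseteq[n]$, points $(x_i)_{i\in U}$, a tolerance $B>0$, a number $M\ge1$ and an integer $m\ge1$. Let $U_0=U\setminus U_1$, and let $\G^l$ be as in \eqref{eq:G}. Write $N_l(g)=\inf\{a>0:g\in a\G^l\}$, which is infinite outside the span of $\G^l$.

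Fix $S\subseteq[n]$ and a target $u\in\R^{U\setminus S}$ with $\|u\|_\infty\le1$. We work with the residual $r$, which is the target minus the weights. For $j=0,\dots,m$ and $r\in\R^{U\setminus S}$, put $R_j=(11M)^j$ and
\begin{align*}
\nu_j(g)&=B\,N_{m-j}(g)+M|S|\,\|g\|_\infty,\\
J_j(r)&=\sup_{\|g\|_\infty\le1}\big\{\ip rg-R_j\nu_j(g)\big\},\\
\Phi_j(r)&=\|(u-r)_{U_0}\|^2+R_jJ_j(r).
\end{align*}
The first term of $\Phi_j$ charges for weight placed outside $U_1$. The second charges for imbalance beyond the tolerance. The function $J_j$ is nonnegative, convex and $1$-Lipschitz in $\ell_1$. By homogeneity,
\begin{equation}\label{eq:hom}
|\ip rg|\le R_j\nu_j(g)+J_j(r)\|g\|_\infty\qquad\text{for all bounded }g.
\end{equation}
With $K=3M^2n^{2/m}$ and $r^0=u$, define
\begin{equation}\label{eq:prox}
r^j=\argmin_{r\in\R^{U\setminus S},\ \|r\|_\infty\le R_j}\big\{\|r-r^{j-1}\|^2+K\Phi_j(r)\big\},
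\qquad \Bal_S(u)=(u-r^m)_{U_1}.
\end{equation}
The output vanishes outside $U_1\setminus S$, is bounded by $R=1+R_m$, and does not depend on the records in $S$. It may have negative entries. It is measurable, because each $\G^l$ is separable in the supremum norm and each minimizer is unique.

\begin{theorem}[Stability and Balance]\label{thm:stable}
There is a constant $C_0=C_0(m,M)$ with the following properties. Let $S\subseteq[n]$, and let $u\in\R^U$ and $u'\in\R^{U\setminus S}$ have entries in $[-1,1]$.
\begin{enumerate}[label=(\roman*)]
\item For every choice of points,
\[
\|\Bal_\emptyset(u)-\Bal_S(u')\|\le C_0\,n^{1/m}\big(\|u-u'\|+\sqrt{|S|}\big).
\]
\item If
\begin{equation}\label{eq:cover}
\sum_{i\in U}|g(x_i)|\le M\sum_{i\in U_1}|g(x_i)|+B\qquad\text{for all }g\in\G^m,
\end{equation}
then $\sup_{f\in\F}|\ip{\Bal_S(u')-u'}{f}|\le C_0\,(B+|S|+1)$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{thm:stable}.} See Appendix~\ref{app:stable}.
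\medskip

Each step of \eqref{eq:prox} is stable because its test functions are bounded by one and its multiplier $K$ is a small power of $n$. A single step therefore removes only part of the imbalance. What remains, however, has been tested against truncations of all the functions used in the next step. This lets us represent it by a vector of small $\ell_2$ norm, so the next step reduces the penalty by a factor $n^{2/m}$ again. Each step uses up one layer of the network.

\section{Exact Balance without Overlap}\label{sec:sep}

Users of balancing weights often replace an overlap assumption by a diagnostic: they check that the features are balanced and that no weight is large. We ask whether data that pass this check can be analyzed privately.

Fix a regime and a known subpopulation with indicator $\chi(H_1)$. We estimate $V_\chi=\E[\chi Q_1]$, starting from the weights $w_{0,i}=\chi(H_{1,i})$. Theorem~\ref{thm:main} holds for $V_\chi$ with the same proof. In this section a law includes its transition kernels under the regime, so that $Q_t$ is defined even where $\pi_t=0$.

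Let $\phi_t$ be known finite-dimensional feature maps with $\|\phi_t\|_1\le1$. Consider the successive equations
\begin{equation}\label{eq:exact}
\sum_i(w_{t,i}-w_{t-1,i})\,\phi_t(H_{t,i})=0,\qquad 0\le w_{t,i}\le16\,I_{t,i}.
\end{equation}
Call a sample \emph{balanceable} if \eqref{eq:exact} has a solution in every period, whichever solutions were chosen earlier. Let $\mathcal P_n$ consist of the laws under which $Q_t=\beta_t^\top\phi_t$ with $\|\beta_t\|_\infty\le1$ and the sample is balanceable with probability at least $1-2/n$. The \emph{risk} of an estimator is its largest expected absolute error over $\mathcal P_n$.

\begin{theorem}[One Period versus Two]\label{thm:sep}
There are absolute constants $c,C>0$ such that the following hold for all large $n$ and all $0<\varepsilon\le1$.
\begin{enumerate}[label=(\roman*)]
\item For every $T$ and all feature maps, non-private sequential balancing has risk at most $CT/\sqrt n$.
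\item For $T=1$ and every feature map, some $\varepsilon$-DP estimator has risk at most $C\sqrt{\log n/(n\varepsilon)}$.
\item For $T=2$, there are feature maps of dimension at most $n$ for which every $\varepsilon$-DP estimator has risk at least $c\,n^{-\varepsilon}/\log^2n$.
\end{enumerate}
\end{theorem}

\noindent\emph{Proof of Theorem~\ref{thm:sep}.} See Appendix~\ref{app:sep}.
\medskip

At $\varepsilon=1/\log n$, the private risk is thus $O(n^{-1/2}\log n)$ with one period and can be at least $c/\log^2n$ with two. We do not claim that (ii) is sharp. In the example behind (iii), a few records steer the first weights away from patients who will later leave the regime. A private estimator cannot rely on those records.

\section{Discussion}

Under overlap, neither the richness of the balanced class nor the number of balancing stages changes the exponent of the privacy cost. This answers, at the level of rates, the question about dynamic regimes raised in \cite{LC}. Without overlap, a second period can make private estimation much harder than non-private estimation.

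The positive result has several limitations. Algorithm~\ref{alg} examines all subsets of the records and optimizes over networks, so it shows what is statistically possible and is not a practical method. Its constants grow rapidly with $T$ and $1/\kappa$. The term $\mathfrak R_n$ is not the non-private minimax rate for every class. It remains open whether $n^\kappa$ can be removed, and whether the same rates can be reached in polynomial time.

\appendix

\section{Proofs of Key Lemmas and Main Results}\label{app:main}

This appendix uses Theorem~\ref{thm:stable}, which is proved independently in Appendix~\ref{app:stable}. Constants $C$ and $n_0$ depend only on $(T,\eta,\kappa)$.

\subsection{Two Lemmas}

\begin{lemma}\label{lem:ext}
For each $S\subseteq[n]$, let $\Psi(S)$ be a statistic that does not depend on the records in $S$. For $\Lambda>0$, put
\[
\widetilde\Psi=\min_S\max_{S'\supseteq S}\{\Psi(S')-\Lambda|S'|+2\Lambda|S|\}.
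\]
Then $\widetilde\Psi$ has sensitivity at most $2\Lambda$. If on some dataset $|\Psi(S)-c|\le a+\Lambda|S|$ for all $S$, then $|\widetilde\Psi-c|\le a$ on that dataset.
\end{lemma}

\begin{proof}
Let $\D$ and $\D'$ differ in record $i$, and let $S$ attain the minimum for $\D$. For $\D'$, use $S\cup\{i\}$. The inner maximum then runs over fewer sets, and on each of them $\Psi$ is the same for both datasets. Hence $\widetilde\Psi(\D')\le\widetilde\Psi(\D)+2\Lambda$.

For the second claim, taking $S=\emptyset$ gives $\widetilde\Psi\le c+a$. Taking $S'=S$ gives $\widetilde\Psi\ge\min_S\{\Psi(S)+\Lambda|S|\}\ge c-a$.
\end{proof}

Since $\|w_t(S)\|_\infty\le R^t$, the lemma with $c=0$ shows that $|\widehat V(\theta)|\le R^T$ always.

Let $\xi_t\in\R^n$ have entries $I_{t,i}(Q_{t+1,i}-Q_{t,i})$. Let $\mathcal A_t$ be the $\sigma$-field generated by $(H_{t,i},A_{t,i})_{i\le n}$ and $Z_1,\dots,Z_T$. The tolerances $B_1,\dots,B_t$ and the vectors $w_t(S)$ are $\mathcal A_t$-measurable. Given $\mathcal A_t$, the entries of $\xi_t$ are independent and centered, and each lies in an interval of length two. Hoeffding's inequality gives, for every $\mathcal A_t$-measurable vector $v$,
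\begin{equation}\label{eq:hoeff}
\P\big(|\ip v{\xi_t}|>s\|v\|\ \big|\ \mathcal A_t\big)\le2e^{-s^2/2}.
\end{equation}
We abbreviate $w_t=w_t(\emptyset)$.

\begin{lemma}\label{lem:exp}
For $n\ge n_0$, there is an event $\mathcal E$ of probability at least $1-C/n$ on which $B_t\ge\Gamma_t+n^{1/3}$ for all $t$ and
\[
\max_{\theta\in\Theta}\Big|n\widehat V(\theta)-\sum_iQ_1(H_{1,i})-\sum_{t}\ip{w_t}{\xi_t}\Big|\le C\Big(\sum_tB_t+\ell\Big).
\]
\end{lemma}

\begin{proof}
The inequalities $B_t\ge\Gamma_t+n^{1/3}$ all hold except with probability at most $T\exp(-n^\kappa/6MT)\le C/n$. They imply \eqref{eq:cover} for every $t$ and $\theta$.

There are at most $n^k$ sets of size $k$. By \eqref{eq:hoeff} and a union bound, with probability at least $1-C/n$,
\begin{equation}\label{eq:union}
|\ip{w_t(S)-w_t}{\xi_t}|\le\|w_t(S)-w_t\|\sqrt{2\ell+6|S|\log n}
\end{equation}
for all $t$, $\theta$ and $S$. Let $\mathcal E$ be the intersection of these two events.

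We have $\|w_0(S)-w_0\|\le\sqrt{|S|}$. Theorem~\ref{thm:stable}(i) and induction on $t$ give
\[
\|w_t(S)-w_t\|\le Cn^{t/m}\sqrt{|S|}\le Cn^{\kappa/3}\sqrt{|S|}.
\]
By the inequality between arithmetic and geometric means, the right side of \eqref{eq:union} is at most $Cn^{2\kappa/3}|S|+\ell+3|S|\log n$.

Since $w_t(S)$ vanishes where $I_t=0$, telescoping gives
\begin{equation}\label{eq:tele}
\Psi_\theta(S)=\ip{w_0(S)}{Q_1}+\sum_t\ip{w_t(S)-w_{t-1}(S)}{Q_t}+\sum_t\ip{w_t(S)}{\xi_t}.
\end{equation}
By Theorem~\ref{thm:stable}(ii) and (A2), the $t$-th term of the middle sum is at most $C(B_t+|S|)$ in absolute value. Put $c_\theta=\sum_iQ_1(H_{1,i})+\sum_t\ip{w_t}{\xi_t}$. On $\mathcal E$,
\[
|\Psi_\theta(S)-c_\theta|\le C\Big(\sum_tB_t+\ell\Big)+C\,(n^{2\kappa/3}+\log n)\,|S|.
\]
For $n\ge n_0$, the coefficient of $|S|$ is at most $n^\kappa$. Now apply Lemma~\ref{lem:ext}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

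\emph{Privacy.} Each summand in the first term of \eqref{eq:Gamma} lies in $[1-M,1]$, so that term has sensitivity at most $M$. The second term has sensitivity at most $2M$. Thus each $B_t$ is $\varepsilon/(2T)$-DP. For any fixed $B_1,\dots,B_T$, Lemma~\ref{lem:ext} shows that each score has sensitivity at most $2n^{\kappa-1}$. Step 4 is therefore $\varepsilon/2$-DP, and composition gives $\varepsilon$-DP.

\emph{Utility.} The scores are bounded, so we may assume $n\ge n_0$. We use the contraction inequality \cite[Theorem 4.12]{LT}: applying $L$-Lipschitz maps that fix zero to the coordinates multiplies a Rademacher complexity by at most $2L$. Absolutely convex hulls leave the complexity unchanged. Each layer in \eqref{eq:G} therefore multiplies it by at most three, and $\G_t^m$ has complexity at most $3^m(\mathfrak R_n+2n^{-1/2})$.

By (A1) and $M=2/\eta$,
\begin{equation}\label{eq:drift}
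\E[(I_{t-1}-MI_t)|g(H_t)|]\le-\E[I_{t-1}|g(H_t)|]\le0.
\end{equation}
For fixed $\theta$, symmetrization and contraction bound the expectation of the first supremum in \eqref{eq:Gamma} by $C(n\mathfrak R_n+\sqrt n)$. By the bounded differences inequality, maximizing over $\theta$ adds at most $C\sqrt{n\ell}$. The second term has expectation at most $C(n\mathfrak R_n+\sqrt n)$. Hence
\[
\E B_t\le C\,(n\mathfrak R_n+\sqrt{n\ell}+n^\kappa/\varepsilon).
\]
Hoeffding's inequality and \eqref{eq:hoeff} bound the expected maxima over $\theta$ of $|\sum_iQ_1(H_{1,i})-nV(\theta)|$ and of $|\ip{w_t}{\xi_t}|$ by $C\sqrt{n\ell}$. Lemma~\ref{lem:exp} now yields
\[
\E\max_\theta|\widehat V(\theta)-V(\theta)|\le C\Big(\mathfrak R_n+\sqrt{\frac\ell n}+\frac\ell n+\frac{n^\kappa}{n\varepsilon}\Big).
\]
Adding the mean absolute Laplace noise proves (i). The expected regret in (ii) is at most twice the left side plus $8n^{\kappa-1}\log|\Theta|/\varepsilon$. \qed

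\subsection{Proof of Theorem~\ref{thm:eff}}

We work on $\mathcal E$, whose probability tends to one.

\emph{Step 1: the tolerances are $o_\P(\sqrt n)$.} Uniformly bounded Donsker classes remain Donsker under finite unions, absolutely convex hulls, Lipschitz transformations, and multiplication by a fixed bounded function \cite[Section 2.10]{VW}. So $\G_t^m$ and $\{(I_{t-1}-MI_t)|g|:g\in\G_t^m\}$ are Donsker.

Put $a(g)=\E[I_{t-1}|g|]$, and consider the first sum in \eqref{eq:Gamma}. If $a(g)>n^{-1/4}$, then by \eqref{eq:drift} the sum is at most $-n^{3/4}+O_\P(\sqrt n)$, uniformly in $g$. If $a(g)\le n^{-1/4}$, the summands have nonpositive mean and second moment at most $M^2n^{-1/4}$. The sum is then at most $o_\P(\sqrt n)$, uniformly in $g$, by asymptotic equicontinuity.

Asymptotic equicontinuity also holds in mean for the symmetrized process \cite[Lemma 2.3.11]{VW}, so the second term in \eqref{eq:Gamma} is $o_\P(\sqrt n)$. The condition on $\varepsilon_n$ now gives $B_t=o_\P(\sqrt n)$.

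\medskip
We next prove by induction on $t$ that
\begin{equation}\label{eq:conv}
\|w_t-W_t\|^2=o_\P(n),
\end{equation}
where $W_t$ also denotes the vector of true weights. The case $t=0$ is trivial. Assume \eqref{eq:conv} for $t-1$. Let $u=w_{t-1}/R^{t-1}$, and let $r^j$ be the iterates \eqref{eq:prox} in period $t$ with $S=\emptyset$. By \eqref{eq:descent} in Appendix~\ref{app:stable},
\begin{equation}\label{eq:small}
J_1(r^1)\le n^{1-2/m},\qquad \|r^m-r^1\|\le Cn^{1/2-1/m},\qquad \|(u-r^m)_{U_0}\|_1\le1.
\end{equation}

\emph{Step 2: an upper bound on $\|w_t\|$.} Put $r_i^*=u_i\{1-I_{t,i}/\pi_t(H_{t,i})\}$. Condition on $(H_{t,i})_{i\le n}$ and $Z_1,\dots,Z_T$. Then $u$ is fixed, and the $r_i^*$ are independent, centered and bounded by $M/2$. Symmetrization and the contraction principle for coefficients \cite[Theorem 4.4]{LT} give, for any symmetric class $\mathcal C\subseteq\G_t^m$, the conditional bound
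\[
\E\sup_{g\in\mathcal C}\ip{r^*}g\le M\,\E_\sigma\sup_{g\in\mathcal C}\sum_i\sigma_ig(H_{t,i}).
\]
For $\mathcal C=\G_t^m$, it follows that $\sup_{\mathcal C}\ip{r^*}g=O_\P(\sqrt n)$. For $\mathcal C=\{g\in\G_t^m:\|g\|_\infty\le n^{-1/4}\}$, the right side is at most $\Gamma_t$. By bounded differences, this second supremum exceeds its conditional mean by $O_\P(n^{1/4})$, so it is at most $B_t$ with probability tending to one.

Now let $\|g\|_\infty\le1$. If $N_{m-1}(g)\ge n^{1/4}$, rescaling and the second bound give $\ip{r^*}g\le B_tN_{m-1}(g)$. Otherwise the first bound gives $\ip{r^*}g\le n^{1/4}O_\P(\sqrt n)$, uniformly in $g$. Thus $J_1(r^*)=O_\P(n^{3/4})$. Since $r^*=u$ on $U_0$ and $m\ge9$, we get $K\Phi_1(r^*)=O_\P(n^{3/4+2/9})=o_\P(n)$.

The vector $r^*$ is feasible in the first step of \eqref{eq:prox}, so $\|u-r^1\|^2\le\|u-r^*\|^2+o_\P(n)$. By the induction hypothesis, $\|R^{t-1}(u-r^*)-W_t\|=o_\P(\sqrt n)$. Together with \eqref{eq:small}, this gives
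\begin{equation}\label{eq:norm}
\|w_t\|^2\le n\,\E W_t^2+o_\P(n).
\end{equation}

\emph{Step 3: convergence of the weights.} For each fixed $g$ in the span of $\G_t^1$, \eqref{eq:hom} with $j=1$ and \eqref{eq:small} give $\ip{w_t-w_{t-1}}g=o_\P(n)$. This span contains all continuous piecewise linear functions of $\iota_t$, and these are dense in $L_1$ of the law of $H_t$. The weights are bounded, so the same relation holds for every fixed bounded measurable $g$.

Take $g=1/\prod_{s\le t}\pi_s$. Then $W_t=I_tg$ and $\E[W_{t-1}g]=\E W_t^2$, so
\[
\ip{w_t}{W_t}=\ip{w_t}g=\ip{W_{t-1}}g+o_\P(n)=n\,\E W_t^2+o_\P(n).
\]
Expanding the square and using \eqref{eq:norm} proves \eqref{eq:conv}.

\emph{Step 4: conclusion.} By \eqref{eq:hoeff} and \eqref{eq:conv}, $\ip{w_t-W_t}{\xi_t}=o_\P(\sqrt n)$. Lemma~\ref{lem:exp} and Step 1 give $n\{\widehat V(\theta)-V(\theta)\}=\sum_i\varphi_i+o_\P(\sqrt n)$. The final Laplace noise is $o_\P(n^{-1/2})$. \qed

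\section{Proof of Stability of Covariate Balancing Weights}\label{app:stable}

\subsection{Proof of Theorem~\ref{thm:stable}(i)}

Let $r^j$ and $\hat r^j$ be the iterates for $(\emptyset,u)$ and $(S,u')$, respectively. Write $J_j$ and $\hat J_j$ for their imbalance functions. Fix $j\ge1$, and let $\bar r$ minimize the intermediate objective
\[
\bar F(r)=\|r-\hat r^{j-1}\|^2+K\|(u'-r)_{U_0}\|^2+KR_jJ_j(r)
\]
over $r\in\R^U$ with $\|r\|_\infty\le R_j$.

The problems defining $r^j$ and $\bar r$ differ only in the centers of their quadratic terms. Put $\Delta=r^j-\bar r$. Adding their optimality conditions gives
\[
\|\Delta\|^2+K\|\Delta_{U_0}\|^2\le\ip\Delta{r^{j-1}-\hat r^{j-1}}+K\ip{\Delta_{U_0}}{u-u'}.
\]
Hence $\|\Delta\|^2\le\|\Delta\|\,\|r^{j-1}-\hat r^{j-1}\|+K\|u-u'\|^2/4$, and so
\begin{equation}\label{eq:s1}
\|r^j-\bar r\|\le\|r^{j-1}-\hat r^{j-1}\|+\tfrac12\sqrt K\,\|u-u'\|.
\end{equation}

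Let $\hat F$ be the objective that defines $\hat r^j$. On $\R^{U\setminus S}$ we have $\hat J_j\le J_j\le\hat J_j+R_jM|S|$, and therefore $\hat F\le\bar F\le\hat F+KR_j^2M|S|$. Now set the coordinates of $\bar r$ in $S$ to zero. This does not increase the quadratic terms of $\bar F$, because $\hat r^{j-1}$ and $u'$ vanish on $S$. It increases $J_j$ by at most $R_j|S|$. Consequently,
\[
\bar F(\hat r^j)\le\hat F(\hat r^j)+KR_j^2M|S|\le\hat F(\bar r_{U\setminus S})+KR_j^2M|S|\le\bar F(\bar r)+KR_j^2(M+1)|S|.
\]
By strong convexity of $\bar F$,
\begin{equation}\label{eq:s2}
\|\hat r^j-\bar r\|^2\le\bar F(\hat r^j)-\bar F(\bar r)\le2KMR_j^2|S|.
\end{equation}
Combining \eqref{eq:s1} and \eqref{eq:s2} for $j=1,\dots,m$ gives
\[
\|\Bal_\emptyset(u)-\Bal_S(u')\|\le\big(2+\tfrac m2\sqrt K\big)\|u-u'\|+mR_m\sqrt{2KM|S|}.
\]
Since $\sqrt K=\sqrt3\,Mn^{1/m}$, this proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:stable}(ii)}

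Deleting $S$ reduces $\sum_{U_1}|g(x_i)|$ by at most $|S|\,\|g\|_\infty$. Rename $U\setminus S$, $U_0\setminus S$, $U_1\setminus S$ and $u'$ as $U$, $U_0$, $U_1$ and $u$. By homogeneity, \eqref{eq:cover} gives
\begin{equation}\label{eq:cover2}
\sum_{i\in U}|g(x_i)|\le M\sum_{i\in U_1}|g(x_i)|+\nu_0(g)\qquad\text{for all bounded }g.
\end{equation}

For $\tau\ge0$, the truncation of $g$ to $[-\tau,\tau]$ is $g^\tau=\frac12(|g+\tau|-|g-\tau|)$. If $\tau\le\|g\|_\infty$, then $N_l(g\pm\tau)\le N_l(g)+\tau\le2N_l(g)$. Otherwise $g^\tau=g$. In both cases $N_{l+1}(g^\tau)\le2N_l(g)$. Neither $g^\tau$ nor $g-g^\tau$ has larger supremum norm than $g$, so for $j\ge1$,
\begin{equation}\label{eq:clip}
\nu_{j-1}(g^\tau)\le2\nu_j(g),\qquad \nu_0(g-g^\tau)\le3\nu_j(g).
\end{equation}

We use Fan's minimax theorem \cite{Fan}. If $E$ is compact and convex, $\mathcal L$ is convex, and $h(e,g)$ is continuous and convex in $e$ and concave in $g$, then $\min_E\sup_{\mathcal L}h=\sup_{\mathcal L}\min_Eh$.

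\begin{lemma}\label{lem:repair}
Assume \eqref{eq:cover2}. Let $1\le j\le m$, and let $r\in\R^U$ satisfy $\|r\|_\infty\le R_{j-1}$. Then there is $\tilde r\in\R^U$ with
\[
\|\tilde r\|_\infty\le R_j,\qquad\Phi_j(\tilde r)=0,\qquad\|\tilde r-r\|^2\le3M^2\Phi_{j-1}(r).
\]
\end{lemma}

\begin{proof}
Write $\rho=R_{j-1}$ and $J=J_{j-1}(r)$. Throughout, $g$ ranges over the span of $\G^{m-j}$.

\emph{Step 1: represent the excess imbalance by a short vector.} Let $E=\{e\in\R^U:\|e\|_\infty\le\rho,\ \|e\|_1\le J\}$. By linear programming duality,
\[
\max_{e\in E}\ip eg=\inf_{\tau\ge0}\Big\{J\tau+\rho\sum_{i\in U}(|g(x_i)|-\tau)_+\Big\}.
\]
For every $\tau\ge0$, \eqref{eq:hom} and \eqref{eq:clip} give
\[
\ip rg=\ip r{g^\tau}+\ip r{g-g^\tau}\le2\rho\,\nu_j(g)+J\tau+\rho\sum_{i\in U}(|g(x_i)|-\tau)_+.
\]
Thus $\min_{e\in E}\ip{r-e}g\le2\rho\,\nu_j(g)$ for each $g$. By the minimax theorem, a single $e\in E$ satisfies
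\begin{equation}\label{eq:e}
\ip{r-e}g\le2\rho\,\nu_j(g)\qquad\text{for all }g.
\end{equation}
Moreover, $\|e\|^2\le\rho J$. Put $z=(u-r)_{U_0}$ and $y=e+z$. Then $\|y\|_\infty\le3\rho$ and $\|y\|^2\le2\Phi_{j-1}(r)$.

\emph{Step 2: move this vector onto $U_1$.} Fix $g$. Let $(a_i)$, $(b_i)$ and $(y_i^*)$ be the decreasing rearrangements of $(|g(x_i)|)_{i\in U}$, $(|g(x_i)|)_{i\in U_1}$ and $(|y_i|)$, each padded with zeros. For $k\ge1$, apply \eqref{eq:cover2} to $g-g^\tau$ with $\tau=b_k$. Using \eqref{eq:clip} and $M\ge1$,
\[
\sum_{i\le k}a_i\le k\tau+\sum_i(a_i-\tau)_+\le k\tau+M\sum_{i\le k}(b_i-\tau)+3\nu_j(g)\le M\sum_{i\le k}b_i+3\nu_j(g).
\]
Multiply by $y_k^*-y_{k+1}^*\ge0$ and sum over $k$. With the rearrangement inequality, this gives
\[
\ip yg\le\sum_iy_i^*a_i\le M\sum_iy_i^*b_i+9\rho\,\nu_j(g).
\]
By placing the numbers $My_i^*$ on $U_1$ with suitable order and signs, we can write $M\sum_iy_i^*b_i=\ip vg$ for some $v$ in the compact convex set
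\[
E'=\{v\in\R^{U_1}:\|v\|_\infty\le3M\rho,\ \|v\|\le M\|y\|\}.
\]
By the minimax theorem again, a single $v\in E'$ satisfies
\begin{equation}\label{eq:v}
\ip{y-v}g\le9\rho\,\nu_j(g)\qquad\text{for all }g.
\end{equation}

\emph{Step 3: combine.} Let $\tilde r=r+z-v=(r-e)+(y-v)$. By \eqref{eq:e} and \eqref{eq:v}, $\ip{\tilde r}g\le11\rho\,\nu_j(g)\le R_j\nu_j(g)$, so $J_j(\tilde r)=0$. On $U_0$ we have $\tilde r=u$, so $\Phi_j(\tilde r)=0$. On $U_1$ we have $|\tilde r_i|\le\rho+3M\rho\le R_j$. Finally,
\[
\|\tilde r-r\|^2=\|z\|^2+\|v\|^2\le(1+2M^2)\,\Phi_{j-1}(r).\qedhere
\]
\end{proof}

Apply the lemma to $r^{j-1}$, and use $\tilde r$ as a competitor in \eqref{eq:prox}. Since $\Phi_0(r^0)\le\|u\|_1\le n$ and $K=3M^2n^{2/m}$, induction gives
\begin{equation}\label{eq:descent}
\|r^j-r^{j-1}\|^2+K\Phi_j(r^j)\le3M^2\Phi_{j-1}(r^{j-1}),\qquad\Phi_j(r^j)\le n^{1-2j/m}.
\end{equation}
In particular, $\Phi_m(r^m)\le1/n$. Hence $J_m(r^m)\le1$ and, by Cauchy--Schwarz, $\|(u-r^m)_{U_0}\|_1\le1$. Now $u-\Bal_S(u)=r^m+(u-r^m)_{U_0}$, so for $f\in\F$, \eqref{eq:hom} gives
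\[
|\ip{u-\Bal_S(u)}f|\le R_m(B+M|S|)+2.
\]
This proves (ii). \qed

\section{Proof of Theorem~\ref{thm:sep}}\label{app:sep}

\subsection{The Upper Bounds}

For (i), choose the solution of \eqref{eq:exact} of least norm in each period, and use zero weights if there is none. These weights are bounded, and $w_t$ depends only on $(H_{t,i},A_{t,i})_{i\le n}$. On a balanceable sample, the middle sum in \eqref{eq:tele} vanishes. The first term has mean $nV_\chi$ and variance at most $n$. Each term of the last sum has expected absolute value $O(\sqrt n)$ by \eqref{eq:hoeff}. Samples that are not balanceable contribute $O(1/n)$ to the risk.

For (ii), let $w(S)$ be the least-norm minimizer of $\|\sum_{i\notin S}(w_i-w_{0,i})\phi_1(H_{1,i})\|_1$ subject to $0\le w_i\le16I_{1,i}\mathbf 1\{i\notin S\}$. Put $\Psi(S)=\sum_iw_i(S)Y_i$. On a balanceable sample, restricting an exact solution shows that the minimum is at most $16|S|$. By \eqref{eq:hoeff} and a union bound, with probability at least $1-C/n$,
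\[
|\Psi(S)-\ip{w_0}{Q_1}|\le17|S|+16\sqrt{6n(|S|+1)\log n}\le\Lambda|S|+C\sqrt{n\log n/\varepsilon}
\]
for all $S$, where $\Lambda=17+\sqrt{n\varepsilon\log n}$. Apply Lemma~\ref{lem:ext}, add Laplace noise of scale $2\Lambda/\varepsilon$, divide by $n$, and truncate to $[-1,1]$. This proves (ii) when $n\varepsilon\ge1$. Otherwise the bound is trivial.

\subsection{The Lower Bound}

We use moment matching, as in \cite{WY}. Hiding a set of states is also the idea behind the non-private lower bounds of \cite{FKSX}. Put
\[
d=\lfloor n/(400\log n)\rfloor,\qquad L=\lceil n/d\rceil,\qquad\psi=1/(16L^2).
\]

\emph{The laws.} The regime always treats. A law is specified by a sign $s$ and pairs $(a_j,q_j)$, $j\in[d]$, with
\begin{equation}\label{eq:param}
0\le q_j\le\tfrac12,\qquad|a_j|\le\psi,\qquad|s\psi-a_j|\le q_j.
\end{equation}
Let $\mathcal K=\{j:q_j=0\}$. The baseline space consists of a \emph{target} point, $d$ \emph{cells}, and one \emph{key} for each subset of $[d]$. Only the key for $\mathcal K$ has positive probability. Baseline features lie in $\R\times\R^d$, and the first period is as follows.
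\begin{center}
\begin{tabular}{lcccc}
\hline
$X_1$&probability&$\chi$&$\phi_1$&$A_1$\\
\hline
target&$1/2$&$1$&$(1/2,\ 0)$&$0$\\
key for $\mathcal K$&$(\log n)/n$&$0$&$(0,\ -\mathbf 1_{\mathcal K}/d)$&$1$\\
cell $j$&$\{1/2-(\log n)/n\}/d$&$0$&$(1/2,\ e_j/n)$&$1$\\
\hline
\end{tabular}
\end{center}

The second covariate takes the values $+$, $-$ and $j\in[d]$, with features $e_0$, $-e_0$ and $e_j$ in $\R^{d+1}$. Under treatment, cell $j$ moves to state $j$ with probability $q_j$ and to $\pm$ with probability $(1-q_j\pm a_j)/2$. A key moves to $\pm$ with equal probabilities. The target would move to $\pm$ with probability $(1\pm s\psi)/2$.

In state $\pm$, we have $A_2=1$ and $Y=\pm1$. In state $j$, we have $A_2=0$, and the mean outcome under treatment would be $(s\psi-a_j)/q_j$, with $0/0=0$. Once a patient leaves the regime, the remaining entries of the record are fixed constants.

By \eqref{eq:param}, $Q_2=\beta_2^\top\phi_2$ with $\|\beta_2\|_\infty\le1$. The function $Q_1$ equals $s\psi$ on the target and on every cell, and it vanishes on keys. Thus $Q_1=\beta_1^\top\phi_1$ with $\beta_1=(2s\psi,0)$, and $V_\chi=s\psi/2$.

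\emph{Balanceability.} Let $n_j$ count the records in cell $j$, $n_\chi$ the target records, and $n_{\rm key}$ the keys. By Chernoff's bound, $n/(4d)\le n_j\le L$ for all $j$ with probability at least $1-n^{-2}$. Also $\P(n_{\rm key}=0)\le1/n$.

Let $\omega_j$ be the total weight on cell $j$, and $\omega$ the total weight on keys. The first-period equations \eqref{eq:exact} read
\[
\sum_j\omega_j=n_\chi,\qquad\omega_j=\frac nd\,\omega\,\mathbf 1\{j\in\mathcal K\}.
\]
If $|\mathcal K|\ge d/4$, their solution has $\omega_j\le4n/d$ and $\omega\le4$. On the events just described, it can be realized by individual weights in $[0,16]$. Every nonnegative solution vanishes on the cells outside $\mathcal K$. All records with positive weight therefore have $A_2=1$, and $w_2=w_1$ solves the second-period equations. So the law belongs to $\mathcal P_n$ whenever $|\mathcal K|\ge d/4$.

\emph{Two priors.} Let $p$ be a polynomial of degree at most $L$. Markov's polynomial inequality states that $|p'|\le4L^2\max_{[0,1/2]}|p|$ on $[0,1/2]$. Since $2\psi\cdot4L^2=1/2$, it follows that $|p(0)|\le2\max_{[2\psi,1/2]}|p|$. By the Hahn--Banach and Riesz theorems, there is a signed measure $\lambda=\lambda_+-\lambda_-$ on $[2\psi,1/2]$, of total variation at most two, with $\int p\,d\lambda=p(0)$ for all such $p$.

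Given $s$, draw the pairs $(a_j,q_j)$ independently from
\[
\mu_s=\tfrac13\,\delta_{s\psi}\otimes(\delta_0+\lambda_-)+\tfrac13\,\delta_{-s\psi}\otimes\lambda_++c_0\,\delta_{(0,1/2)},
\]
where $c_0\ge0$ makes the total mass one. These pairs satisfy \eqref{eq:param}. Each cell belongs to $\mathcal K$ with probability $1/3$, so $|\mathcal K|\ge d/4$ with prior probability at least $1-n^{-2}$ for large $n$. The difference
\[
\mu_+-\mu_-=\tfrac13(\delta_\psi-\delta_{-\psi})\otimes(\delta_0-\lambda)
\]
annihilates every function that is a polynomial of degree at most $L$ in $q$.

\emph{Indistinguishability.} Obtain $\D^\circ$ from $\D$ by replacing each key record by one fixed key record. Condition on the type of every record, namely target, key, or the index of its cell. The types have the same distribution for all parameter values. Given the types, the likelihood of $\D^\circ$ is a product over cells, and the factor for cell $j$ is a polynomial of degree at most $n_j$ in $q_j$. On the event $\{\max_jn_j\le L\}$, the distribution of $\D^\circ$ is therefore the same under the two priors.

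Let $\mathcal M$ be $\varepsilon$-DP. After truncation, we may assume its output lies in $[-1,1]$. The datasets $\D$ and $\D^\circ$ differ in at most $n_{\rm key}$ records. So for each dataset, with the expectation taken over the mechanism,
\[
\E|\mathcal M(\D)-s\psi/2|\ge e^{-\varepsilon n_{\rm key}}\,\E|\mathcal M(\D^\circ)-s\psi/2|.
\]
Average over the two priors and use $|x-\psi/2|+|x+\psi/2|\ge\psi$. The average error is at least
\[
\frac\psi2\,\E\big[e^{-\varepsilon n_{\rm key}}\mathbf 1\{\max_jn_j\le L\}\big]\ge\frac\psi2\,(n^{-\varepsilon}-n^{-2}),
\]
by Jensen's inequality and $\E n_{\rm key}=\log n$. Laws outside $\mathcal P_n$ contribute at most $2n^{-2}$ to this average. Since $\psi\asymp1/\log^2n$ and $\varepsilon\le1$, part (iii) follows. \qed

\end{document}
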